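# CONE-CONVEX PROGRAMMING: THE INERTIA OF MULTIPLIERS FOR SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

When an affine semidefinite constraint fails Slater's condition, the dual of the minimal cone still contains a Lagrange multiplier. We determine how indefinite this multiplier must be in the worst case. A convex program with $n$ variables, a finite objective function and a finite optimal value has a multiplier with $q$ negative and at most $s+q$ positive eigenvalues, where $s(s+1)/2+q(q+1)/2\le n$. Every such pair $(s,q)$ is forced by an example. Applications include multiplier cones which serve all objectives, a description of the gaps left when fewer negative eigenvalues are allowed, and a form of Farkas' lemma.

## 1. INTRODUCTION

Our subject is the convex program

$$(P_A)\qquad \mu=\inf\{p(x): Ax\in -S,\ x\in\Omega\},\tag{1}$$

in which $p:R^n\to R$ is convex, $Ax=Lx-b$ is affine, $\Omega$ is polyhedral, and $S$ is the cone of real positive semidefinite matrices of order $m$. Lyapunov inequalities lead to such programs, and Slater's condition fails for them when the underlying system is not asymptotically stable.

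Borwein and Wolkowicz (1981), cited below as BW, treat $(P_A)$ for an arbitrary finite dimensional cone. Their Theorem 3 provides a Lagrange multiplier with no constraint qualification. It lies in $(S^f)^+$, the dual of the smallest face of $S$ containing the feasible slacks. Their Theorem 4 gives conditions under which a smaller cone $K^+$ suffices. We ask how far the multiplier can be brought back towards $S^+=S$. The number of its negative eigenvalues is a natural measure. By Lemma 1 below, it is the least corank of a face between $S^f$ and $S$ whose dual contains the multiplier.

The case of no negative eigenvalues is well understood. Pataki (2017) characterized the semidefinite constraints for which every linear objective with finite value has a standard multiplier. Pataki (2018) described the duality gaps of programs with two variables. When a standard multiplier exists, the bound of Barvinok (1995) and Pataki (1998) gives one of rank $s$ with

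$$\Delta(s)\le n,\qquad\text{where }\Delta(s)=s(s+1)/2.\tag{2}$$

For the remaining programs, Ramana (1997) constructed an exact dual, which Ramana et al. (1997) related to the minimal cone. Permenter and Parrilo (2018) use faces between $S^f$ and $S$ computationally. See Drusvyatskiy and Wolkowicz (2017) for a survey. To our knowledge, the inertia of the nonstandard multipliers has not been determined.

We show in Section 3 that, without a constraint qualification, (2) becomes

$$\Delta(s)+\Delta(q)\le n,\tag{3}$$

for a multiplier with $q$ negative and at most $s+q$ positive eigenvalues. This is best possible for every $n$ and every pair $(s,q)$. In particular, the worst case rank rises from about $\sqrt{2n}$ to $\sqrt{10n}-O(1)$. Moreover, however small $S^f$ is, it can be replaced in BW, Theorem 3, by a face of corank less than $\sqrt{2n}$.

That face depends on $p$. Section 4 shows that a single face for all objectives may need corank $n$, whereas a sum $K$ of two faces achieves the optimal worst case bound on negative eigenvalues for all objectives at once. Section 5 finds all the sequences of duality gaps which occur as $0,1,2,\dots$ negative eigenvalues are allowed. These results concern the multiplier. They do not shorten the computation of $S^f$.

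We use several known ideas. The count at an extreme point is that of Barvinok and Pataki, and the representation (5) has the shape of the variables in Ramana's dual. Meshulam (1989) and de Seguins Pazzis (2012) showed that an affine space of matrices of rank at least $q$ has codimension at least $\Delta(q)$. Combined with Lemma 1, this would bound $q$ alone for a single objective. The known extremal spaces for their theorem are ingredients of our examples, and our Lemma 2 is a version which handles all translates of a subspace together.

## 2. PRELIMINARIES

Symmetric matrices carry the inner product $\langle\lambda,Z\rangle=\operatorname{tr}\lambda Z$. The dual cone and the annihilator of a set $K$ are $K^+$ and $K^\perp$. We write $i_+(\lambda)$ and $i_-(\lambda)$ for the numbers of positive and negative eigenvalues, and call $i_-(\lambda)$ the *index* of $\lambda$. We also put

$$u\odot w=\tfrac12(uw^t+wu^t),\qquad \tau(n)=\max\{k:\Delta(k)\le n\}.$$

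Thus $\langle u\odot w,Z\rangle=u^tZw$.

The *slack* is $Z(x)=-Ax$ and the *feasible set* is $F=\{x\in\Omega:Z(x)\in S\}$. We always suppose that $n\ge1$ and $F\ne\emptyset$. An *objective* is a convex function $p:R^n\to R$ which is bounded below on $F$. Its infimum need not be attained.

The faces of $S$ are the cones $S_U=\{Z\in S:\operatorname{range}Z\subset U\}$, for subspaces $U$ of $R^m$. The *corank* of $S_U$ is $m-\dim U$. We have $\lambda\in S_U^+$ exactly when the quadratic form of $\lambda$ is nonnegative on $U$.

Fix $\hat x\in F$ whose slack has maximal rank, and let

$$V=\operatorname{range}Z(\hat x),\qquad r=\dim V,\qquad N=V^\perp.$$

Averaging with $\hat x$ shows that every feasible slack has its range in $V$. Hence $S^f=S_V$, and $N$ is the common kernel of the feasible slacks. When $\Omega=R^n$, the constraint has *singularity degree at most one* if some $\Pi\in S$ with range $N$ satisfies $\langle\Pi,Z(x)\rangle=0$ for all $x$.

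For $\lambda\in(S^f)^+$ we have the weak duality inequality

$$d(\lambda):=\inf\{p(x)-\langle\lambda,Z(x)\rangle:x\in\Omega\}\le\mu.\tag{4}$$

**Definition 1:** A *multiplier* is a matrix $\lambda\in(S^f)^+$ with $d(\lambda)=\mu$.

**THEOREM 1** (BW, Theorem 3): *Every objective has a multiplier.* □

If $p$ is affine, $\Omega=R^n$ and $\mu=0$, then $d(\lambda)=\mu$ means that $\langle\lambda,Z(x)\rangle=p(x)$ identically. We now collect three lemmas.

**LEMMA 1:** *For a symmetric matrix $\lambda$ and an integer $q\ge0$, the following are equivalent:*

*(i) $\lambda\in(S^f)^+$ and $i_-(\lambda)\le q$;*

*(ii) $\lambda\in S_U^+$ for some face $S_U\supset S^f$ of corank at most $q$;*

*(iii) there are $P\in S$, $u_j\in R^m$ and $w_j\in N$ such that*

$$\lambda=P+\sum_{j=1}^q u_j\odot w_j.\tag{5}$$

*Moreover, (5) implies $i_+(\lambda)\le\operatorname{rank}P+q$.*

PROOF: That (i) implies (ii) is a classical property of quadratic forms. Let $U$ be maximal among the subspaces which contain $V$ and on which $\lambda$ is nonnegative. Then $U\supset\ker\lambda$. If $\dim U<m-i_-(\lambda)$, it follows that $\dim\lambda U<i_+(\lambda)$. So some nonzero $e$ in the sum of the positive eigenspaces is orthogonal to $\lambda U$. Since $e^t\lambda e>0$, we have $e\notin U$, and $\lambda$ is nonnegative on $U+Re$. This contradicts maximality.

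Assume (ii). Let $Q$ be the orthogonal projection on $U$, and let the $w_j$ be an orthonormal basis of $U^\perp\subset N$. Then $P=Q\lambda Q\in S$, and $\lambda-P$ is the symmetric part of $(I+Q)\lambda(I-Q)$. This gives (5) with $u_j=(I+Q)\lambda w_j$, zero terms being added if necessary.

Finally, (5) shows that the forms $\lambda$ and $P$ agree on $\{w_1,\dots,w_q\}^\perp\supset V$, which gives (i). The form $\lambda$ vanishes on the intersection of this subspace with $\ker P$, which gives the last assertion. □

Taking $U=V$ in the second step shows that $(S^f)^\perp$ is spanned by the matrices $u\odot w$ with $w\in N$.

**LEMMA 2:** *Let $\mathcal L$ be a linear space of linear maps from $N$ to $R^m$, with $\dim\mathcal L<\Delta(k+1)$. Then there are $u_1,\dots,u_\alpha\in R^m$ and $w_1,\dots,w_\beta\in N$, with $\alpha+\beta\le k$, such that for $T\in\mathcal L$*

$$u_i^tT=0\text{ for all }i\ \text{ and }\ Tw_j=0\text{ for all }j\quad\Longrightarrow\quad T=0.\tag{6}$$

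PROOF: We use induction on $k$. If $k=0$, then $\mathcal L=\{0\}$. For $k\ge1$, choose $w\in N$ to maximize $h=\dim\mathcal Lw$.

If $h\ge k+1$, then $\{T\in\mathcal L:Tw=0\}$ has dimension less than $\Delta(k+1)-(k+1)=\Delta(k)$. Apply the induction hypothesis to this space and adjoin $w$.

If $h\le k$, take $\beta=0$ and let $u_i=T_iw$, $i=1,\dots,h$, be a basis of $\mathcal Lw$. We use a perturbation argument in the manner of Flanders (1962). Suppose that $T\in\mathcal L$ and $u_i^tT=0$ for all $i$. The range of $T$ is then orthogonal to $\mathcal Lw$, so $Tw=0$. If $Tw'\ne0$ for some $w'$, then $u_1,\dots,u_h,Tw'$ are independent. For small $\theta\ne0$, so are

$$T_1(w+\theta w'),\ \dots,\ T_h(w+\theta w'),\ T(w+\theta w')=\theta Tw'.$$

This contradicts the choice of $w$. Hence $T=0$. □

**LEMMA 3:** *A symmetric matrix $\begin{pmatrix}0&W\\W^t&D\end{pmatrix}$ has at least $\operatorname{rank}W$ eigenvalues of each sign.*

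PROOF: Passing to a principal submatrix, we may take $W$ square and nonsingular, of order $k$. The whole matrix is then nonsingular, of order $2k$. Its form vanishes on a subspace of dimension $k$, so neither $i_+$ nor $i_-$ exceeds $k$. Both therefore equal $k$. □

## 3. A MULTIPLIER THEOREM WITH BEST POSSIBLE INERTIA

We first sharpen Theorem 1. Although the matrices of index at most $q$ do not form a convex set, the indefinite part of (5) can be varied within a linear image of a second semidefinite cone. The two parts of (5) then share the same $n$ equations.

**THEOREM 2:** *Let $q$ be the least index of a multiplier for $(P_A)$. Then there is a multiplier $\lambda$ of the form (5) for which $s=\operatorname{rank}P$ satisfies (3). In particular,*

$$i_-(\lambda)=q,\qquad i_+(\lambda)\le s+q.\tag{7}$$

*In addition,*

$$q\le\min\{\tau(n),\ r,\ m-r\}.\tag{8}$$

PROOF: By Theorem 1 and Lemma 1 there is a multiplier $\lambda_0=P_0+\sum_{j=1}^q u_j\odot w_j$, with $P_0\in S$ and $w_j\in N$. For positive semidefinite matrices $P$ and $M$ of orders $m$ and $q$, define

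$$\lambda(P,M)=P+\sum_{i,j=1}^q M_{ij}\,u_i\odot w_j.$$

When $M=aa^t$, the double sum is $(\sum a_iu_i)\odot(\sum a_jw_j)$. Decomposing $M$ into terms of rank one and applying Lemma 1, we get

$$\lambda(P,M)\in(S^f)^+,\qquad i_-(\lambda(P,M))\le\operatorname{rank}M.\tag{9}$$

Let $C$ be the set of positive semidefinite pairs satisfying the $n$ linear equations

$$L^t\lambda(P,M)=L^t\lambda_0,\tag{10}$$

where $L^t$ is the adjoint of $L$. On $C$ we have

$$d(\lambda(P,M))=\mu+\langle\lambda_0-\lambda(P,M),\,b\rangle.$$

This affine function is at most $\mu$ by (4), and it equals $\mu$ at $(P_0,I)$. So the pairs which give multipliers form a nonempty closed face of $C$. This face contains no line. It therefore contains an extreme point $(P,M)$ of $C$.

By (9) and the minimality of $q$, the matrix $M$ has rank $q$ and $\lambda(P,M)$ has index $q$. Let $s=\operatorname{rank}P$. The symmetric pairs $(P',M')$ with $\operatorname{range}P'\subset\operatorname{range}P$ form a space of dimension $\Delta(s)+\Delta(q)$. If this exceeded $n$, some nonzero such pair would satisfy the homogeneous equations corresponding to (10). Then $(P,M)\pm\theta(P',M')\in C$ for small $\theta>0$, contrary to extremality. This proves (3), and Lemma 1 gives (7).

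In (8), the bound $\tau(n)$ follows from (3), and the bound $m-r$ holds because $\lambda$ is nonnegative on $V$. For the bound $r$ we may assume $N\ne\{0\}$. The cone

$$T=R_+\big(Z(\Omega)-Z(\hat x)\big)+\operatorname{span}S^f$$

is polyhedral, and hence closed. We claim that $T\cap S_N=\{0\}$. Suppose that

$$D=\theta(Z(x)-Z(\hat x))+G\in S_N,$$

with $\theta\ge0$, $x\in\Omega$ and $G\in\operatorname{span}S^f$. For small $\delta>0$, the point $\hat x+\delta\theta(x-\hat x)$ lies in $\Omega$ and has slack $(Z(\hat x)-\delta G)+\delta D\in S$. This slack annihilates $N$, so $D=0$.

Separating $T$ from a compact base of $S_N$ gives a matrix $\eta$ which is nonpositive as a functional on $T$ and positive definite as a form on $N$. Thus $\eta\in(S^f)^\perp$ and $\langle\eta,Z(x)\rangle\le0$ on $\Omega$. By (4), $\lambda+\theta\eta$ is a multiplier for every $\theta\ge0$. For large $\theta$ it is positive definite on $N$, so its index is at most $r$. □

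We now show that no pair allowed by (3) can be excluded.

**THEOREM 3:** *Let $s,q\ge0$ satisfy (3), and let $r\ge s+q$ and $m\ge r+q$. There is a program $(P_A)$ with these values of $n$, $m$ and $r$ in which every multiplier satisfies*

$$i_+(\lambda)\ge s+q,\qquad i_-(\lambda)\ge q.\tag{11}$$

*It has a linear objective, $\Omega=R^n$, and singularity degree at most one. In particular, (8) is attained for all $n$, $m$ and $0\le r\le m$.*

PROOF: Use $\Delta(s)+\Delta(q)$ of the variables as the entries of symmetric matrices $Y$ and $X$ of orders $s$ and $q$. Any remaining variables do not appear. Let

$$p=\operatorname{tr}Y+2\operatorname{tr}X,\qquad Z=Y\oplus\begin{pmatrix}I_q&X\\X&0\end{pmatrix}\oplus I_{r-s-q}\oplus0_{m-r-q}.\tag{12}$$

Feasibility means that $Y$ is positive semidefinite and $X=0$. So $\mu=0$, and $N$ is spanned by the coordinates of the two zero diagonal blocks. The orthogonal projection on $N$ shows that the singularity degree is at most one.

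Let $\lambda$ be a multiplier, so that $\langle\lambda,Z\rangle=p$ identically. Comparing constant terms shows that the diagonal entries of $\lambda$ facing the two identity blocks sum to zero. Since the principal submatrix of $\lambda$ on $V$ is positive semidefinite, the corresponding rows of that submatrix vanish. Comparing the terms in $Y$ and $X$, we find that the leading principal submatrix of $\lambda$ of order $s+2q$ is

$$\begin{pmatrix}I_s&0&G\\0&0&W\\G^t&W^t&D\end{pmatrix},\qquad W+W^t=2I_q.$$

The matrix $W$ is nonsingular, since $v^tWv=v^tv$. The displayed matrix is congruent to

$$I_s\oplus\begin{pmatrix}0&W\\W^t&D-G^tG\end{pmatrix},$$

and Lemma 3 gives (11). For the last assertion, take $s=0$ and let $q$ be the right side of (8). □

**COROLLARY 1:** *Let $f$ be nondecreasing in each of two arguments. Over all programs $(P_A)$ with $n$ variables, the largest value of*

$$\min\{f(i_+(\lambda),i_-(\lambda)):\lambda\text{ is a multiplier}\}$$

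*is $\max\{f(s+q,q):\Delta(s)+\Delta(q)\le n\}$. In particular, the worst case values of the least index, the least number of positive eigenvalues and the least rank are, respectively,*

$$\tau(n)=\sqrt{2n}-O(1),\qquad 2\sqrt n-O(1),\qquad \sqrt{10n}-O(1).$$

PROOF: The formula combines Theorems 2 and 3. Condition (3) implies $s^2+q^2\le2n$. On this disc the maxima of $q$, $s+q$ and $s+2q$ are $\sqrt{2n}$, $2\sqrt n$ and $\sqrt{10n}$. Replacing each coordinate $a$ of a maximizer by $\max\{0,\lfloor a\rfloor-1\}$ gives a solution of (3). □

**Remark 1.** The middle block of (12) is a Lyapunov inequality. It says that $-\xi^tX\xi-\xi^t\dot\xi$ is nonincreasing along the solutions of $\ddot\xi=0$ in $R^q$.

More generally, let $\mathcal X$ be any space of rectangular matrices, and consider

$$p=2\operatorname{tr}W_0^tX,\qquad Z=\begin{pmatrix}I&X\\X^t&0\end{pmatrix},\qquad X\in\mathcal X.\tag{13}$$

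The argument above shows that the multipliers are the matrices of Lemma 3 with $W\in W_0+\mathcal X^\perp$ and $D$ arbitrary. Taking $D=0$, we see that the least index equals the least rank in $W_0+\mathcal X^\perp$. Computing the least rank in an affine space of real matrices with rational data is NP-hard (Buss et al. (1999)). So computing the least index is NP-hard, even when $S^f$ is given.

**Remark 2.** Theorem 2 shows that, with one variable, a face of corank at most one always suffices. This does not extend to linear sections of semidefinite cones. For this remark only, take

$$S=\{(y,\xi,t)\in R^k_+\times R\times R_+:\ \xi^2\le t(y_1+\dots+y_k)\},$$

with $Z(x)=(0,x,1)$ and $p(x)=x$. Then $S^f=R_+(0,0,1)$ lies at the bottom of a chain of $k+1$ faces, obtained by setting the $y_i$ to zero in turn. Every multiplier has the form $(\eta,1,0)$.

A face which properly contains $S^f$ contains a point $(y,\xi,t)$ with $y\ne0$. For any $a$ and sufficiently large $t'$, the points $(y,\xi\pm a,t')$ lie in $S$ and their midpoint lies in the face. Both points then lie in the face. So no multiplier is nonnegative on it, and $S^f$ cannot be replaced by any larger face.

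## 4. MULTIPLIER CONES INDEPENDENT OF THE OBJECTIVE

The cone $K$ in BW, Theorem 4, depends only on the constraints. We show that this requirement costs nothing in the worst case, provided that $K$ is not required to be a face.

Let $\mathcal L=\{Z(x)|_N:x\in R^n\}$. The map $x\mapsto Z(x)|_N$ is affine and vanishes on $F$. Hence $\mathcal L$ is a linear space of maps from $N$ to $R^m$, and

$$\dim\mathcal L\le n-\dim F.\tag{14}$$

Since $(S^f)^\perp$ is spanned by the $u\odot w$ with $w\in N$, the formula

$$\rho(\eta)\big(Z(x)|_N\big)=\langle\eta,Z(x)\rangle$$

defines a linear map $\rho$ from $(S^f)^\perp$ to the dual space $\mathcal L^*$.

By Lemma 1, every multiplier is $P+\eta$ with $P\in S$ and $\eta\in(S^f)^\perp$. Replacing $\eta$ by another matrix with the same image under $\rho$ does not change the Lagrangian. Therefore, for any $E\subset(S^f)^\perp$,

$$\rho(E)=\mathcal L^*\quad\Longrightarrow\quad S+E\text{ contains a multiplier for every objective.}\tag{15}$$

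Given finite lists $u=(u_i)$ in $R^m$ and $w=(w_j)$ in $N$, let $E(u,w)$ be the span of the matrices $u_i\odot w'$, $w'\in N$, and $u'\odot w_j$, $u'\in R^m$. As forms, its elements vanish on $V$ and on the orthogonal complement of the listed vectors.

**THEOREM 4:** *Fix the constraints of $(P_A)$.*

*(i) There is a face $S_U$ of corank at most $\tau(n-\dim F)$ such that, for*

$$K=S^f+S_U,$$

*the cone $K^+$ contains a multiplier for every objective. All elements of $K^+$ have index at most $\tau(n-\dim F)$.*

*(ii) There is a face containing $S^f$, of corank at most $n-\dim F$, whose dual contains a multiplier for every objective.*

*Neither bound can be lowered, for any values of $n$ and $\dim F$.*

PROOF: For (i), apply Lemma 2 with $k=\tau(n-\dim F)$, as (14) permits. Condition (6) says that no nonzero element of $\mathcal L$ is annihilated by $\rho(E(u,w))$. So $\rho(E(u,w))=\mathcal L^*$. Let $U$ be the orthogonal complement of the $u_i$ and $w_j$. Then $S+E(u,w)\subset K^+$, and (15) applies. The elements of $K^+$ are nonnegative on $U$, which bounds their index.

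For (ii), choose $w_1,w_2,\dots$ in $N$ so that each lowers the dimension of the space of $T\in\mathcal L$ vanishing on those already chosen. After at most $\dim\mathcal L$ choices, (6) holds with $\alpha=0$. The preceding argument now gives $U\supset V$.

The bound in (i) is attained by (12) with $s=0$. To obtain a prescribed value $c=n-\dim F$, take $q=\tau(c)$ and use $\Omega$ to fix $c-\Delta(q)$ of the unused variables at zero.

For the bound in (ii), take (13) with $\mathcal X$ the space of row vectors of length $c$, and add $n-c$ unused variables. Here $V$ is spanned by $(1,0)$. If $U$ properly contains $V$, it contains some $(0,v)\ne0$. For $W_0=v^t$, every multiplier has a zero leading entry and pairs $(1,0)$ with $(0,v)$ to give $v^tv\ne0$. It is therefore indefinite on $U$. So only $S^f$, which has corank $c$, serves all objectives. □

**Remark 3.** The cone in (i) satisfies conditions (42) and (43) of BW with $H=\operatorname{span}(Z(R^n)\cup S^f)$, since $H^\perp=\ker\rho$.

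It also serves for all sufficiently small perturbations $\varepsilon\in S^f-S^f$ of the right side, as in the stability theorem of BW. Such a perturbation leaves $Z(x)|_N$ unchanged. It cannot enlarge the minimal cone, by BW, (52), and it cannot shrink it because $Z(\hat x)+\varepsilon$ is still positive definite on $V$.

We next compare the two kinds of bound for an individual constraint. Let $\nu$ be the least integer such that every objective has a multiplier of index at most $\nu$. Thus $\nu=0$ exactly when the standard Lagrange multiplier theorem holds for all objectives. Let $\kappa$ be the least integer such that some convex cone in $(S^f)^+$, consisting of matrices of index at most $\kappa$, contains a multiplier for every objective.

**THEOREM 5:** *Suppose that $\Omega=R^n$. Then $\nu\le\kappa\le3\nu$. If the singularity degree is at most one, then $\kappa\le2\nu$, and equality occurs for every value of $\nu$.*

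PROOF: Clearly $\nu\le\kappa$. For $\phi\in\mathcal L^*$, the affine objective $p(x)=\phi(Z(x)|_N)$ has $\mu=0$. Take a multiplier (5) for it with $q=\nu$. Evaluating $\langle\lambda,Z(x)\rangle=p(x)$ at $\hat x$ gives $\langle P,Z(\hat x)\rangle=0$, so $P\in S_N$. With $\Gamma=\rho(S_N)$, we obtain

$$\mathcal L^*=\Gamma+\Big\{\rho\Big(\sum_{j=1}^\nu u_j\odot w_j\Big):u_j\in R^m,\ w_j\in N\Big\}.\tag{16}$$

Hence the polynomial map $(u,w)\mapsto\rho(\sum u_j\odot w_j)$ is onto $\mathcal L^*/\operatorname{span}\Gamma$. By Sard's theorem its derivative is onto at some point $(u,w)$. That is,

$$\mathcal L^*=\operatorname{span}\Gamma+\rho(E(u,w)).\tag{17}$$

Let $\Pi\in S$ have range $N$. Then $\operatorname{span}\Gamma=\Gamma-R_+\rho(\Pi)$. By (16), there is $\eta=\sum_{j=1}^\nu u'_j\odot w'_j$, with $w'_j\in N$, such that $-\rho(\Pi)\in\Gamma+\rho(\eta)$. Together with (17), this yields

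$$\rho\big(S_N+E(u,w)+R_+\eta\big)=\mathcal L^*.$$

By (15), the convex cone $S+E(u,w)+R_+\eta$ contains a multiplier for every objective. Its elements are nonnegative on the orthogonal complement of the $3\nu$ vectors $u_j,w_j,w'_j$. So $\kappa\le3\nu$. If the singularity degree is at most one, we can choose $\Pi$ with $\rho(\Pi)=0$ and take $\eta=0$. Then $\kappa\le2\nu$.

Equality is clear when $\nu=0$. For $k\ge1$, put $h=2k^2$. Take the constraint in (13), which has singularity degree at most one, with

$$\mathcal X=\left\{\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix}:X_1\in R^{k\times h},\ X_2\in R^{h\times k}\right\}.$$

Any linear functional on $\mathcal X$ is given by two blocks $W_1,W_2$. It is therefore represented by the matrix

$$\begin{pmatrix}W_1&I_k\\W_2W_1&W_2\end{pmatrix}=\begin{pmatrix}I_k\\W_2\end{pmatrix}\begin{pmatrix}W_1&I_k\end{pmatrix},$$

which has rank $k$. So the sums of $k$ terms $u\odot w$, $w\in N$, are mapped onto $\mathcal L^*$ by $\rho$. By (15) and Lemma 1, $\nu\le k$.

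Now take a cone as in the definition of $\kappa$. Its elements with zero leading block form a convex cone, which contains a multiplier for each linear objective. By Lemma 3, their off-diagonal blocks have rank at most $\kappa$. This remains true on the linear span $\mathcal W$ of these blocks, because a minor which vanishes on a convex cone vanishes on its span. Since $\mathcal W$ represents all functionals on $\mathcal X$, we have $\dim\mathcal W\ge2kh$.

By the theorem of Flanders (1962), a linear space of real square matrices of order $k+h$ and rank at most $\kappa$ has dimension at most $\kappa(k+h)$. Thus

$$\kappa\ge\frac{2kh}{k+h}>2k-1.$$

Since $\kappa\le2\nu\le2k$, we conclude that $\nu=k$ and $\kappa=2k$. □

We do not know whether the constant 3 can be lowered to 2 for higher singularity degree.

## 5. DUALITY GAPS AND A FORM OF FARKAS' LEMMA

Theorem 3 concerns exact multipliers. One might hope that fewer negative eigenvalues would still close most of the duality gap. To examine this, let

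$$\mu_j=\sup\{d(\lambda):\lambda\in(S^f)^+,\ i_-(\lambda)\le j\},\qquad j=0,1,\dots\tag{18}$$

Then $\mu_0$ is the value of the ordinary Lagrangian dual, and $\mu_0\le\mu_1\le\dots\le\mu$. The next theorem determines all possible sequences of gaps. In particular, the whole gap can persist until the last step.

**THEOREM 6:** *Let $k=\tau(n-1)$.*

*(i) Every program $(P_A)$ with $n$ variables satisfies $\mu_k=\mu$.*

*(ii) Given any $\infty\ge\gamma_0\ge\dots\ge\gamma_{k-1}\ge0$, there is a program $(P_A)$ with $n$ variables and a linear objective such that $\mu-\mu_j=\gamma_j$ for $0\le j<k$.*

PROOF: If $\dim F\ge1$, then (i) follows from Theorem 4(i). Otherwise $F$ is a single point. A closed convex program with a nonempty bounded set of solutions has no duality gap (Rockafellar (1970), Theorem 30.4). So in this case $\mu_0=\mu$.

For (ii), let $k\ge1$ and index the coordinates of $R^k$ by $0,\dots,k-1$. The polyhedral set

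$$B=\operatorname{conv}\big(\{0\}\cup\{\pm\gamma_ie_i:\gamma_i<\infty\}\big)+\operatorname{span}\{e_i:\gamma_i=\infty\}$$

satisfies $\inf_{\xi\in B}\theta^t\xi=-\max_i\gamma_i|\theta_i|$, where $\infty\cdot0=0$. Use $1+\Delta(k)\le n$ of the variables as a scalar $y$ and an upper triangular matrix $X$ of order $k$. Let

$$p=2\operatorname{tr}X,\qquad Z=\begin{pmatrix}yI&X\\X^t&0\end{pmatrix},\qquad \Omega=\{2\operatorname{diag}X\in B\}.\tag{19}$$

Feasibility means $y\ge0$ and $X=0$. So $\mu=0$, and $(S^f)^+$ consists of the matrices

$$\lambda=\begin{pmatrix}G&W\\W^t&D\end{pmatrix}$$

with $G$ positive semidefinite. The Lagrangian is $2\operatorname{tr}(I-W)^tX-y\operatorname{tr}G$. It is unbounded below on $\Omega$ unless $G=0$ and $W$ is lower triangular. In that case

$$d(\lambda)=-\max_i\gamma_i|1-W_{ii}|.\tag{20}$$

Suppose in addition that $i_-(\lambda)\le j<k$. By Lemma 3, $\operatorname{rank}W\le j$. Since $W$ is triangular, one of $W_{00},\dots,W_{jj}$ is zero, and (20) gives $d(\lambda)\le-\gamma_j$.

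Conversely, take $G=D=0$, and let $W$ be diagonal with $j$ ones followed by zeros. Then $i_-(\lambda)=j$ and $d(\lambda)=-\gamma_j$. □

Our last result bounds the length of the certificate in BW, Theorem 6, for the semidefinite cone.

**THEOREM 7:** *Suppose that $Z(x)$ is linear in $x\in R^n$. Let $N$ be the common kernel of the positive semidefinite matrices in its range, and let $\phi\in R^n$. The following are equivalent:*

*(i) $Z(x)\in S\Longrightarrow\phi^tx\ge0$.*

*(ii) There are integers $s,q\ge0$, with $\Delta(s)+\Delta(q)\le n$ and $q\le\tau(n-1)$, and vectors $v_i,u_j\in R^m$ and $w_j\in N$, such that*

$$\phi^tx=\sum_{i=1}^s v_i^tZ(x)v_i+\sum_{j=1}^q u_j^tZ(x)w_j\qquad\text{for all }x.\tag{21}$$

*The bound $\tau(n-1)$ cannot be lowered for any $n$, even if $s$ is unrestricted.*

PROOF: If $Z(x)\in S$, then the first sum in (21) is nonnegative and the second vanishes. So (ii) implies (i).

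If (i) holds, the program with $p(x)=\phi^tx$ and $\Omega=R^n$ has $\mu=0$. Take the multiplier of Theorem 2 and write $P=\sum_{i=1}^sv_iv_i^t$. This gives (21) and (3), with $q$ the least index. If $F=\{0\}$, then $r=0$, and $q=0$ by (8). Otherwise Theorem 4(i) gives $q\le\tau(n-1)$.

Finally, take (19) with all $\gamma_i=\infty$. Then $\Omega=R^n$, the slack is linear and (i) holds. By Lemma 1, an identity (21) would give a multiplier of index at most $q$. This is impossible for $q<\tau(n-1)$, since then $\mu_q=-\infty$. □
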